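\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle\overrightarrow{#1},\overrightarrow{#2}\rangle}

\title{Firmly nonexpansive mappings are closed under convex combinations only in flat CAT(0) spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the CAT(0) spaces in which a convex combination of two firmly nonexpansive mappings is always firmly nonexpansive: they are exactly the convex subsets of Hilbert spaces. The same holds for property $(P_2)$. In every other CAT(0) space, and for every prescribed weight, there is a counterexample which averages the projections onto a geodesic segment and onto one of its endpoints, and which is not even monotone. We also show that averaging with a given point preserves firm nonexpansivity if and only if the space is a convex subset of a Euclidean cone with that point as vertex. On Hadamard manifolds with curvature bounded above by a negative constant, the identity is the only firmly nonexpansive mapping whose averages with all the others stay in the class.
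\end{abstract}

\section{Introduction and preliminaries}

Many algorithms of convex optimization in Hilbert spaces are assembled from projections and proximal mappings, and their convergence is deduced from a few rules stating that certain classes of mappings are stable under certain operations \cite{BauCom17}. When such algorithms are transferred to curved spaces, one needs to know which of the rules remain valid. We study one of the simplest, the rule for convex combinations.

In this paper a {\it geodesic} in a metric space $(X,d)$ is an isometric embedding $\gamma:[0,\ell]\to X$ with $\ell>0$. The space is {\it CAT(0)} if any two distinct points $x,y$ are the endpoints of a unique geodesic segment $[x,y]$ and if, writing $(1-t)x+ty$ for the point of $[x,y]$ at distance $t\,d(x,y)$ from $x$, one has
\begin{equation}\label{cat0}
d^2(z,(1-t)x+ty)\le(1-t)d^2(z,x)+td^2(z,y)-t(1-t)d^2(x,y)
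\end{equation}
for all $z\in X$ and $t\in[0,1]$. Completeness is not assumed unless stated. Examples include convex subsets of real Hilbert spaces, metric trees and {\it Hadamard manifolds}, that is, complete simply connected Riemannian manifolds of nonpositive sectional curvature. Convex combinations of mappings are taken pointwise, and a point $b\in X$ is identified with the constant mapping with value $b$.

The following notion is due to Bruck \cite{Bru73} in Banach spaces and to Ariza-Ruiz, Leu\c stean and L\'opez-Acedo \cite{AriLeuLop14} in this setting.

\begin{definition}
A self-mapping $T$ of a CAT(0) space $X$ is {\em firmly nonexpansive} if
$$d(Tx,Ty)\le d((1-t)x+tTx,(1-t)y+tTy)\qquad(x,y\in X,\ t\in[0,1]).$$
\end{definition}

If $X$ is complete, then by \cite[Propositions 3.1 and 3.3]{AriLeuLop14} this class contains the metric projection $P_C$ onto any nonempty closed convex set $C$, and also the {\it proximal mapping}
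$$J_fx:=\operatorname*{argmin}_{z\in X}\Big(f(z)+\tfrac12d^2(x,z)\Big)$$
of any proper convex lower semicontinuous function $f$. When $C$, or the domain of $f$, is a segment, completeness is unnecessary, as one sees by working in the completion of $X$.

Two weaker conditions are expressed through the quasilinearization of Berg and Nikolaev \cite{BerNik08},
$$\ip{xy}{uv}:=\tfrac12\big(d^2(x,v)+d^2(y,u)-d^2(x,u)-d^2(y,v)\big).$$
A mapping $T$ has {\it property $(P_2)$} \cite{AriLopNic15} if
\begin{equation}\label{p2}
d^2(Tx,Ty)\le\ip{xy}{TxTy}
\end{equation}
for all $x,y$, and it is {\it monotone} \cite{Ber20,BerLauLuk22} if the right-hand side of \eqref{p2} is always nonnegative. Firm nonexpansivity implies $(P_2)$, and $(P_2)$ implies both monotonicity and nonexpansivity.

In a convex subset of a Hilbert space, firm nonexpansivity and $(P_2)$ both amount to the inequality $\|Tx-Ty\|^2\le\langle x-y,Tx-Ty\rangle$, which is visibly preserved by convex combinations. Moreau \cite{Mor65} showed that the proximal mappings of a Hilbert space form a convex set as well, a fact which underlies the theory of the proximal average \cite{BauGoeLucWan08}. Sipo\c s \cite[Section 1]{Sip19} recorded as open whether firm nonexpansivity or $(P_2)$ is preserved by convex combinations in CAT(0) spaces. He bypassed the problem by means of a weighted metric on $X\times X$, and obtained the following.

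\begin{theorem}[cf. {\cite[Theorems 3.1 and 3.4]{Sip19}}]\label{th-sipos}
Let $T_1,T_2$ be self-mappings of a CAT(0) space $X$ with property $(P_2)$, let $\lambda\in(0,1)$, and suppose that $T:=(1-\lambda)T_1+\lambda T_2$ has a fixed point. Then $d(T^nx,T^{n+1}x)\to0$ for every $x$. If $X$ is complete, then $(T^nx)$ $\Delta$-converges to a fixed point of $T$.
\end{theorem}

The closest result on the closure problem itself that we know of is due to B\"erd\"ellima, and was extended to $p$-uniformly convex spaces by B\"erd\"ellima, Lauster and Luke \cite{BerLauLuk22}. We quote the case that concerns us.

\begin{theorem}[cf. {\cite[Theorem 2]{Ber20}}]\label{th-quasi}
Let $T_1,T_2$ be self-mappings of a complete CAT(0) space which have property $(P_2)$ and a common fixed point, and let $\lambda\in(0,1)$. Then $T:=(1-\lambda)T_1+\lambda T_2$ satisfies \eqref{p2} whenever $y$ is a fixed point of $T$.
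\end{theorem}

A small example shows that the restriction on $y$ is needed. Let $X$ be a tripod with centre $o$ and endpoints $b,y,x$ at distances $1,1,2$ from $o$, and put $T:=\frac12P_{[b,y]}+\frac12P_{\{b\}}$. Then $Ty=o$ and $Tx$ is the midpoint of $[b,o]$, so
$$\ip{xy}{TxTy}=\tfrac12\big(4+\tfrac94-\tfrac{25}4-1\big)=-\tfrac12.$$
One might blame this on the branching of geodesics, and hope that the Hilbert space rule still holds in smooth spaces, in spaces of constant curvature, or for a favourable choice of the weight. This leads to a question which does not seem to have been considered.

{\it Our aim is to find all the CAT(0) spaces in which convex combinations preserve firm nonexpansivity, and to see which particular mappings can still be averaged safely in the other spaces.}

Section~\ref{sec:flat} develops the tool we need: mappings with values in a segment can detect whether a triangle is flat. Section~\ref{sec:rig} contains the results. By Theorem~\ref{main}, the rule holds, even for a single weight, only in convex subsets of Hilbert spaces, and a counterexample of the above form exists in every other CAT(0) space. So in no other space can Theorem~\ref{th-sipos} be reduced to the case of one mapping by a closure rule for these classes, or the restriction on $y$ be removed from Theorem~\ref{th-quasi}. Corollary~\ref{cor-prox} shows that Moreau's theorem has the same scope.

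Part of the rule does survive in some singular spaces. Theorem~\ref{th-apex} identifies the points $b$ for which the operation $T\mapsto(1-\lambda)T+\lambda b$, familiar from Halpern's iteration, preserves firm nonexpansivity: they are the points at which the space is a cone. On negatively curved manifolds, by contrast, the failure affects every mapping except the identity (Theorem~\ref{th-neg} and Corollary~\ref{cor-kernel}).

Results in a similar spirit were obtained by Krist\'aly, Li, L\'opez-Acedo and Nicolae \cite{KriLiLopNic16}, who showed that several convexity assumptions on the exponential map force a Hadamard manifold to be Euclidean. Their hypotheses do not involve firmly nonexpansive mappings and their proof uses the smooth structure. For compositions, Lytchak and Petrunin \cite{LytPet22} showed, in a product of two tripods, that the cyclic product of three projections need not be asymptotically regular.

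\section{Flat triangles and mappings into a segment}\label{sec:flat}

Throughout this section, $X$ is a CAT(0) space, $\lambda\in(0,1)$ is fixed, and $\mu:=1-\lambda$.

For a geodesic $\gamma:[0,\ell]\to X$ and a point $x\in X$, put
$$\rho_x^\gamma(s):=\tfrac12\big(d^2(x,\gamma(s))-s^2\big)\qquad(s\in[0,\ell]).$$
We omit $\gamma$ when it is clear. This function is Lipschitz, and \eqref{cat0} says that it is convex. Reversing $\gamma$ or passing to a subsegment changes it, apart from the change of variable, only by an affine term. It therefore makes sense to say that $\rho_x$ is affine along a segment. Expanding the definitions gives
\begin{equation}\label{basic}
\ip{x\gamma(t)}{\gamma(s)\gamma(s')}=\rho_x(s')-\rho_x(s)+t(s'-s)\qquad(s,s',t\in[0,\ell]).
\end{equation}
The {\it foot} of $x$ on $\gamma$ is the unique minimizer of the convex function $s\mapsto d(x,\gamma(s))$. It is a $1$-Lipschitz function of $x$.

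For $p,q\ne o$, let $\tilde\angle_o(p,q)$ be the angle at $o$ in the Euclidean triangle with the same side lengths as $opq$, and let $\angle_o(p,q)$ be the Alexandrov angle. A triangle is {\it flat} if its convex hull is isometric to the convex hull of that Euclidean triangle, with corresponding vertices. Degenerate triangles count as flat. We use the following standard facts from \cite{BriHae99}.
\begin{enumerate}[(F1)]
\item If $\alpha,\beta$ are geodesics starting at $o$, then $\tilde\angle_o(\alpha(s),\beta(t))$ is nondecreasing in each of $s,t>0$, and tends to the Alexandrov angle between $\alpha$ and $\beta$ as $s,t\to0$ (Proposition II.3.1).
\item If $p,q\ne o$ and $P_{[o,q]}p=o$, then $\angle_o(p,q)\ge\pi/2$ (Proposition II.2.4).
\item For distinct $o,p,q$, the following are equivalent: the triangle $opq$ is flat; $\angle_o(p,q)=\tilde\angle_o(p,q)$; $\rho_o$ is affine along $[p,q]$ (the Flat Triangle Lemma, II.2.9 and II.2.10).
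\end{enumerate}
Since flatness is symmetric in the vertices, (F3) lets us exchange their roles. We shall do so repeatedly.

The first lemma is well known. We include a proof for completeness.

\begin{lemma}\label{hilbert}
If all triangles in $X$ are flat, then $X$ is isometric to a convex subset of a Hilbert space.
\end{lemma}

\begin{proof}
Fix $o\in X$ and put $K(x,y):=\frac12(d^2(o,x)+d^2(o,y)-d^2(x,y))$, so that
$$K(x,x)+K(y,y)-2K(x,y)=d^2(x,y).$$
By (F3), $K$ is affine along geodesics in each variable. Hence for any points $x_i$ and convex weights $w_i$, iterated convex combination yields a point $p$ with $K(p,\cdot)=\sum_iw_iK(x_i,\cdot)$.

Let $c_i$ be finitely many real numbers. Since $K(o,\cdot)=0$, we may add $o$ to the points $x_i$ and assume that $\sum_ic_i=0$. Separating the positive and negative coefficients, we find $m\ge0$ and $p,q\in X$ with $\sum_ic_iK(x_i,\cdot)=m(K(p,\cdot)-K(q,\cdot))$. Therefore $\sum_{i,j}c_ic_jK(x_i,x_j)=m^2d^2(p,q)\ge0$. Thus $K$ is a positive semidefinite kernel, and there is a mapping $E$ of $X$ into a Hilbert space with $\langle Ex,Ey\rangle=K(x,y)$. This mapping is an isometric embedding. Its image is convex because it sends geodesics to line segments.
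\end{proof}

We shall study the following condition on $X$:
\begin{equation}\label{M}
\mu P_{[b,b']}+\lambda b\ \text{ is monotone for all }b,b'\in X.\tag{M}
\end{equation}

\begin{lemma}\label{foot}
Assume \eqref{M}. If the foot $s_0$ of $x$ on a geodesic $\gamma:[0,\ell]\to X$ lies in $(0,\ell)$, then $\rho_x$ is affine on $[\mu s_0,\mu s_0+\lambda\ell]$.
\end{lemma}

\begin{proof}
Let $P$ be the projection onto the image of $\gamma$. The mapping $\mu P+\lambda\gamma(0)$ sends $x$ to $\gamma(\mu s_0)$ and $\gamma(t)$ to $\gamma(\mu t)$. By \eqref{basic}, its monotonicity gives
$$\rho_x(\mu t)-\rho_x(\mu s_0)+t\mu(t-s_0)\ge0.$$
Dividing by $\mu(t-s_0)$ and letting $t\downarrow s_0$, we obtain $\rho_x'(\mu s_0+)\ge-s_0$.

Put $s_1:=\mu s_0+\lambda\ell$. In the same way, the monotonicity of $\mu P+\lambda\gamma(\ell)$ gives
$$\rho_x(s_1+\mu(t-s_0))-\rho_x(s_1)+t\mu(t-s_0)\ge0,$$
and letting $t\uparrow s_0$ yields $\rho_x'(s_1-)\le-s_0$. Since $\rho_x$ is convex, its derivative equals $-s_0$ on $(\mu s_0,s_1)$.
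\end{proof}

Lemma~\ref{foot} controls only the part of a triangle near an altitude. To enlarge that part, we apply it to the two sides of an angle simultaneously. The point is that a function on a rectangle which is affine in each variable separately is a polynomial $c_0+c_1s+c_2t+c_3st$, and so cannot vanish on a subrectangle without vanishing everywhere.

\begin{lemma}\label{hinge}
Assume \eqref{M}. Let $\alpha:[0,k_1]\to X$ and $\beta:[0,k_2]\to X$ be geodesics starting at $o$ and making an angle $\theta<\pi/2$. Put $c:=\cos\theta$ and $r:=\lambda\min(k_1,k_2)$. Then:
\begin{enumerate}[(i)]
\item for all $s,t\in[0,r]$, the triangle with vertices $o,\alpha(s),\beta(t)$ is flat;
\item if $k_1(1-\mu c^2)\le\lambda ck_2$, then $k_1/c\le k_2$ and the triangle with vertices $o,\alpha(k_1),\beta(k_1/c)$ is flat.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[0,k_1]\times[0,k_2]$ define
$$\Phi(s,t):=\tfrac12\big(d^2(\alpha(s),\beta(t))-s^2-t^2\big)+cst.$$
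This function vanishes when $st=0$, and otherwise equals $st\,\big(c-\cos\tilde\angle_o(\alpha(s),\beta(t))\big)$. By (F1), it is nonnegative and nondecreasing in each variable, and $\Phi(s,s)=o(s^2)$ as $s\to0$. By (F3), $\Phi(s,t)=0$ exactly when the triangle with vertices $o,\alpha(s),\beta(t)$ is flat.

Let $\tau(s)$ be the foot of $\alpha(s)$ on $\beta$, and $\sigma(t)$ the foot of $\beta(t)$ on $\alpha$. These functions are continuous, and
\begin{equation}\label{feet}
\tau(s)\text{ minimizes }t\mapsto\Phi(s,t)+\tfrac12(t-cs)^2,\qquad
\sigma(t)\text{ minimizes }s\mapsto\Phi(s,t)+\tfrac12(s-ct)^2.
\end{equation}
As $\Phi$ is nondecreasing, $\tau(s)\le cs$ and $\sigma(t)\le ct$. By (F2), $\tau(s)>0$ and $\sigma(t)>0$ for $s,t>0$. Finally, $\Phi(s,\cdot)$ differs from $\rho^\beta_{\alpha(s)}$ by an affine function, and similarly for $\Phi(\cdot,t)$. Lemma~\ref{foot} therefore gives
\begin{equation}\label{rows}
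\begin{aligned}
0<\tau(s)<k_2&\ \Longrightarrow\ \Phi(s,\cdot)\text{ is affine on }[\mu\tau(s),\mu\tau(s)+\lambda k_2],\\
0<\sigma(t)<k_1&\ \Longrightarrow\ \Phi(\cdot,t)\text{ is affine on }[\mu\sigma(t),\mu\sigma(t)+\lambda k_1].
\end{aligned}
\end{equation}

(i) Let $0<h\le r$. For $s,t\in[\mu h,h]$, both $\tau(s)$ and $\sigma(t)$ lie in $(0,h]$, so \eqref{rows} applies and both of its intervals contain $[\mu h,h]$. Hence $\Phi$ is separately affine on $[\mu h,h]^2$, and $s\mapsto\Phi(s,s)$ is a polynomial of degree at most two on $[\mu h,h]$. As $h$ varies these intervals overlap, so it is one such polynomial on all of $(0,r]$. Being $o(s^2)$ at the origin, this polynomial is zero. Thus $\Phi(r,r)=0$, and $\Phi$ vanishes on $[0,r]^2$.

(ii) Since $1-\mu c^2\ge\lambda$, we have $k_1/c\le k_2$. Let $s_*$ be the largest $s\in[0,k_1]$ with $\Phi(s,s/c)=0$, and put $t_*:=s_*/c$. By (i), $s_*>0$. Suppose that $s_*<k_1$, so that also $t_*<k_2$.

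The nonnegative function $\Phi$ vanishes on $[0,s_*]\times[0,t_*]$. By \eqref{feet}, this gives $\sigma(t_*)=s_*\in(0,k_1)$ and $\tau(s_*)=cs_*\in(0,k_2)$. Moreover,
$$\mu\sigma(t_*)<s_*<\mu\sigma(t_*)+\lambda k_1\qquad\text{and}\qquad\mu\tau(s_*)<t_*<\mu\tau(s_*)+\lambda k_2,$$
where the last inequality holds because
$$t_*-\mu\tau(s_*)=\frac{s_*(1-\mu c^2)}c<\frac{k_1(1-\mu c^2)}c\le\lambda k_2.$$
All these strict inequalities persist when $(s_*,t_*)$ is replaced by any point of a small square centred at it. By \eqref{rows}, $\Phi$ is separately affine on this square. It vanishes on the lower left quarter, hence on the whole square, which contradicts the maximality of $s_*$. So $s_*=k_1$.
\end{proof}

In the next lemma the point $b$ is fixed. To make up for this, we test it against proximal mappings in place of projections.

\begin{lemma}\label{anchor}
Let $b\in X$ be such that $\mu T+\lambda b$ is monotone for every firmly nonexpansive $T:X\to X$. If $[b,q]$ is a longest side of a triangle $bqx$, then this triangle is flat.
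\end{lemma}

\begin{proof}
We may assume that the vertices are distinct. Let $\gamma:[0,\ell]\to X$ be the geodesic from $b$ to $q$, and put $g(s):=-\rho_x'(s+)$ for $s\in[0,\ell)$. This function is nonincreasing and right-continuous. By the triangle inequality $g(0)\le d(b,x)\le\ell$, and by convexity
$$g(0)\ge\frac{\rho_x(0)-\rho_x(\ell)}\ell=\frac{d^2(x,b)+\ell^2-d^2(x,q)}{2\ell}>0.$$

\noindent{\bf Claim:} If $s\in(0,\ell)$ and $g(\mu s)>0$, then $g(s)=g(\mu s)$.

\noindent{\bf Proof of claim:} Otherwise, there is a $t\in(0,\ell)$ with $g(s)<t<g(\mu s)$. Choose $s'\in(s,\ell)$ so close to $s$ that
$$s'-s\le t-g(s)\qquad\text{and}\qquad g(\mu s')>t.$$
Define $f(\gamma(u)):=(g(s)-s)u$ for $u\in[s,s']$, and $f:=+\infty$ elsewhere on $X$. This function is proper, convex and lower semicontinuous. For $z\in X$, we have $J_fz=\gamma(u)$, where $u$ minimizes the strictly convex function
$$u\mapsto\rho_z(u)+\tfrac12u^2+(g(s)-s)u\qquad(u\in[s,s']).$$
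For $z=x$, its right derivative at $s$ is zero, so $J_fx=\gamma(s)$. For $z=y:=\gamma(t)$, its derivative at $s'$ is $s'-t+g(s)-s\le0$, so $J_fy=\gamma(s')$. With $S:=\mu J_f+\lambda b$, formula \eqref{basic} now gives
$$\ip{xy}{SxSy}=\int_{\mu s}^{\mu s'}(t-g(u))\,du<0,$$
contrary to the hypothesis. \hfill$\blacksquare$

\smallskip
Let $s\in(0,\ell)$. Since $g(\mu^ns)\to g(0)>0$, for every large $n$ we may apply the claim $n$ times to get $g(\mu^ns)=g(\mu^{n-1}s)=\dots=g(s)$. Hence $g(s)=g(0)$. So $\rho_x$ is affine along $[b,q]$, and (F3) applies.
\end{proof}

Lastly, we compute the effect of sending $b$ to infinity in negative curvature.

\begin{lemma}\label{busemann}
Let $X$ be a Hadamard manifold with sectional curvature at most $-1$. Let $\eta$ be a geodesic ray and $B(z):=\lim_{R\to\infty}(d(z,\eta(R))-R)$ its Busemann function. For $x,y,p,q\in X$, put $u_R:=\mu p+\lambda\eta(R)$ and $v_R:=\mu q+\lambda\eta(R)$. Then
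$$\lim_{R\to\infty}\ip{xy}{u_Rv_R}=\mu\,(B(x)-B(y))(B(p)-B(q)).$$
\end{lemma}

\begin{proof}
Let $w\in[b,z]$ and $w'\in[b,z']$ be at the same distance $r>0$ from a point $b$. If $\theta$ is the angle at $b$ in the comparison triangle for $bzz'$ in the hyperbolic plane, the hyperbolic law of cosines and the CAT($-1$) inequality give, respectively,
$$\sinh d(b,z)\,\sinh d(b,z')\,\sin^2\frac\theta2\le\sinh^2\frac{d(z,z')}2,\qquad
\sinh\frac{d(w,w')}2\le\sinh r\,\sin\frac\theta2.$$
Take $b:=\eta(R)$, $z\in\{x,y\}$ and $(z',w')\in\{(p,u_R),(q,v_R)\}$. Then $d(b,z)$ and $d(b,z')$ are $R+O(1)$, while $r=d(b,w')=\mu R+O(1)$. So for large $R$ the point $w$ exists, and $d(w,w')=O(e^{-\lambda R})$. It follows that
$$d^2(z,w')=\big(d(b,z)-d(b,w')\big)^2+O(Re^{-\lambda R}).$$
Substituting these four expressions in the definition of the quasilinearization, we get
$$\ip{xy}{u_Rv_R}=\big(d(b,x)-d(b,y)\big)\big(d(b,u_R)-d(b,v_R)\big)+o(1).$$
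Since $d(b,u_R)-d(b,v_R)=\mu(d(b,p)-d(b,q))$, the conclusion follows.
\end{proof}

\section{Rigidity results}\label{sec:rig}

We first treat the whole class of firmly nonexpansive mappings, and then turn to individual mappings. We continue to write $\mu:=1-\lambda$ in the proofs.

\begin{theorem}\label{main}
Let $X$ be a CAT(0) space and $\lambda\in(0,1)$. The following are equivalent:
\begin{enumerate}[(i)]
\item $(1-\lambda)T_1+\lambda T_2$ is firmly nonexpansive whenever $T_1,T_2:X\to X$ are;
\item $(1-\lambda)T_1+\lambda T_2$ has property $(P_2)$ whenever $T_1,T_2:X\to X$ do;
\item $(1-\lambda)P_A+\lambda P_{\{b\}}$ is monotone whenever $A$ is a segment and $b$ is one of its endpoints;
\item $X$ is isometric to a convex subset of a Hilbert space.
\end{enumerate}
\end{theorem}

\begin{proof}
We saw in the Introduction that (iv) implies (i) and (ii). Each of these implies (iii), since projections are firmly nonexpansive. Assume now (iii), which is condition \eqref{M}. By Lemma~\ref{hilbert} and (F3), it suffices to show that for every geodesic $\gamma:[0,\ell]\to X$ and every point $x$ outside its image, $\rho_x^\gamma$ is affine near each $s_1\in(0,\ell)$.

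Let $s_0$ be the foot of $x$ on $\gamma$. If $s_1=s_0$, Lemma~\ref{foot} applies. Otherwise, reversing $\gamma$ if necessary, we may assume that $s_0<s_1$. The convex function $s\mapsto d(x,\gamma(s))$ is then strictly increasing on $[s_0,\ell]$, and its right derivative $m$ at $s_1$ is positive. For small $\eps>0$, put
$$p:=\gamma(s_1-\eps),\qquad q:=\gamma(s_1+\eps),\qquad k_1:=d(x,p),\qquad k_2:=d(x,q).$$
Then $k_1$ and $k_2$ tend to $d(x,\gamma(s_1))>0$ as $\eps\to0$, and
$$m\eps\le k_2-k_1\le2\eps.$$
Let $\beta:[0,k_2]\to X$ be the geodesic from $x$ to $q$. We shall show that $\rho_p^\beta$ is affine, working from both ends of $\beta$.

Consider first the angle at $x$ between $[x,p]$ and $[x,q]$. By (F1), its cosine $c$ satisfies
$$1\ge c\ge\frac{k_1^2+k_2^2-4\eps^2}{2k_1k_2}\ge1-\frac{2\eps^2}{k_1k_2}.$$
Consequently, for small $\eps$, the angle is acute and
$$\lambda ck_2-k_1(1-\mu c^2)=\lambda(k_2-k_1)+O(\eps^2)>0.$$
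By Lemma~\ref{hinge}.(ii), the triangle with vertices $x,p,\beta(k_1/c)$ is flat. In particular, $\rho_p^\beta$ is affine on $[0,k_1]$.

Consider next the angle at $q$ between $[q,\gamma(0)]$ and $[q,x]$. It equals $\angle_q(p,x)\le\tilde\angle_q(p,x)$, and the latter is less than $\pi/2$ because $k_1<k_2$. Put $r:=\lambda\min(s_1+\eps,k_2)$. For small $\eps$ we have $r>2\eps=d(q,p)$. By Lemma~\ref{hinge}.(i), the triangle with vertices $q,p,\beta(k_2-r)$ is flat, so $\rho_p^\beta$ is affine on $[k_2-r,k_2]$.

Since $k_2-r<k_2-2\eps\le k_1$, the two intervals overlap, and $\rho_p^\beta$ is affine on $[0,k_2]$. By (F3), the triangle $xpq$ is flat, and so $\rho_x^\gamma$ is affine on $[s_1-\eps,s_1+\eps]$.
\end{proof}

Note that the mappings in (iii) are strict contractions, and that the two projections have the common fixed point $b$. The obstruction is therefore already present in consistent feasibility problems.

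\begin{corollary}\label{cor-prox}
Let $X$ be a complete CAT(0) space and $\lambda\in(0,1)$. Then $(1-\lambda)J_f+\lambda J_g$ is a proximal mapping for all proper convex lower semicontinuous functions $f,g$ on $X$ if and only if $X$ is isometric to a closed convex subset of a Hilbert space.
\end{corollary}

\begin{proof}
Projections are proximal mappings and proximal mappings are monotone, so necessity follows from Theorem~\ref{main}. Conversely, let $X$ be a closed convex subset of a Hilbert space $H$, and extend $f,g$ by $+\infty$ to $H$. By Moreau's theorem \cite{Mor65}, $(1-\lambda)J_f+\lambda J_g=J_h$ on $H$ for some proper convex lower semicontinuous $h$. This mapping takes its values in $X$, so its restriction to $X$ is the proximal mapping of $h|_X$.
\end{proof}

We now fix one of the two mappings to be a constant. Call $b\in X$ an {\it apex} if all triangles with vertex $b$ are flat. By (F3), this means that
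$$d^2(x,y)=d^2(b,x)+d^2(b,y)-2d(b,x)d(b,y)\cos\angle_b(x,y)\qquad(x,y\ne b),$$
that is, the natural mapping from $X$ to its tangent cone at $b$ is an isometric embedding. Equivalently, $X$ is isometric to a convex subset of a CAT(0) Euclidean cone, with $b$ corresponding to the vertex (see \cite[Chapters I.5 and II.3]{BriHae99} for these notions).

\begin{theorem}\label{th-apex}
Let $X$ be a CAT(0) space, $b\in X$ and $\lambda\in(0,1)$. The following are equivalent:
\begin{enumerate}[(i)]
\item $(1-\lambda)T+\lambda b$ is firmly nonexpansive whenever $T:X\to X$ is;
\item $(1-\lambda)T+\lambda b$ has property $(P_2)$ whenever $T:X\to X$ does;
\item $(1-\lambda)T+\lambda b$ is monotone whenever $T:X\to X$ is firmly nonexpansive;
\item $b$ is an apex.
\end{enumerate}
\end{theorem}

\begin{proof}
Each of (i) and (ii) implies (iii). Assume (iii) and let $p,q\in X$. If $b\in[p,q]$, the triangle $bpq$ is degenerate. Otherwise, let $\delta>0$ be the distance from $b$ to $[p,q]$. Two points of $[p,q]$ at distance at most $\delta$ from each other form with $b$ a triangle which has a longest side containing $b$. By Lemma~\ref{anchor}, this triangle is flat. So $\rho_b$ is affine along every subsegment of $[p,q]$ of length at most $\delta$, and hence along $[p,q]$. This proves (iv).

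Assume now (iv). For $c\in(0,1]$, put $H_cz:=(1-c)b+cz$. Since the triangle $bzw$ is flat, $d(H_cz,H_cw)=c\,d(z,w)$. Let $T:X\to X$ and put $S:=\mu T+\lambda b=H_\mu\circ T$.

Suppose that $T$ is firmly nonexpansive. Given $t\in[0,1]$, put $c:=1-t+t\mu\in[\mu,1]$ and $t':=t\mu/c\in[0,1]$. For any $z$, a computation in the flat triangle with vertices $b,z,Tz$, taking $b$ as origin, gives
$$(1-t)z+tSz=H_c\big((1-t')z+t'Tz\big).$$
Therefore, for all $x,y$,
\begin{align*}
d((1-t)x+tSx,(1-t)y+tSy)&=c\,d((1-t')x+t'Tx,(1-t')y+t'Ty)\\
&\ge\mu\,d(Tx,Ty)=d(Sx,Sy).
\end{align*}
This proves (i).

Suppose instead that $T$ has property $(P_2)$. By flatness,
$$d^2(z,H_\mu w)=\mu d^2(z,w)+\lambda d^2(z,b)-\lambda\mu d^2(w,b)\qquad(z,w\in X).$$
When this is substituted in the quasilinearization, the terms containing $b$ cancel, and we obtain
$$\ip{xy}{SxSy}=\mu\ip{xy}{TxTy}\ge\mu\,d^2(Tx,Ty)\ge d^2(Sx,Sy).$$
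This proves (ii).
\end{proof}

For example, in a tripod the conditions of Theorem~\ref{th-apex} hold at the centre and nowhere else. They also hold at the star tree in the space of phylogenetic trees of Billera, Holmes and Vogtmann \cite{BilHolVog01}, which is a Euclidean cone. On a Hadamard manifold, $b$ is an apex exactly when $\exp_b$ is an isometry, so the conditions fail at every point unless the manifold is Euclidean.

In negative curvature we can also prescribe the nonconstant mapping.

\begin{theorem}\label{th-neg}
Let $X$ be a Hadamard manifold of dimension at least two, with sectional curvature bounded above by a negative constant, and let $\lambda\in(0,1)$. If $T:X\to X$ is nonexpansive and is neither constant nor the identity, then there is a $b\in X$ such that $(1-\lambda)T+\lambda b$ is not monotone.
\end{theorem}

\begin{proof}
After rescaling, the curvature is at most $-1$. We recall some standard facts (see \cite{BalGroSch85}). For $z\in X$ and a point $\xi$ of the ideal boundary $\partial X$, let $e_z(\xi)$ be the unit vector at $z$ pointing to $\xi$. Then $e_z$ is a homeomorphism from $\partial X$ onto the unit tangent sphere at $z$. A Busemann function $B_\xi$ of a ray ending at $\xi$ is $C^1$, with gradient $-e_z(\xi)$ at $z$. Since there are no flat strips, a geodesic line is determined by its two ends.

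Let $T$ be nonexpansive and suppose that $\mu T+\lambda b$ is monotone for every $b$. By Lemma~\ref{busemann},
\begin{equation}\label{order}
(B_\xi(x)-B_\xi(y))(B_\xi(Tx)-B_\xi(Ty))\ge0\qquad(x,y\in X,\ \xi\in\partial X).
\end{equation}

\noindent{\bf Claim:} If $T$ has a nonzero differential $L$ at $x$, then $Tx=x$.

\noindent{\bf Proof of claim:} Put $w:=Tx$. Taking $y:=\exp_x(hv)$ in \eqref{order}, dividing by $h^2$ and letting $h\to0$, we get
$$\langle e_x(\xi),v\rangle\,\langle L^*e_w(\xi),v\rangle\ge0$$
for every tangent vector $v$ at $x$. Two linear forms whose product is nonnegative are linearly dependent, so $L^*e_w(\xi)$ is a multiple of $e_x(\xi)$ for every $\xi$. The set of $\xi$ with $L^*e_w(\xi)\ne0$ is open and nonempty. Hence the range of $L^*$ contains a nonempty open subset of the unit sphere, and $L^*$ is invertible.

Take any geodesic line through $w$, with ends $\xi_-$ and $\xi_+$. Since $e_w(\xi_-)=-e_w(\xi_+)$, the distinct unit vectors $e_x(\xi_-)$ and $e_x(\xi_+)$ are proportional, and thus opposite. So $x$ lies on a line with ends $\xi_-$ and $\xi_+$, which must be the given one. As the dimension is at least two, the only point on all lines through $w$ is $w$ itself. \hfill$\blacksquare$

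\smallskip
By Rademacher's theorem and the claim, the Lipschitz mapping $T$ has zero differential almost everywhere on the open set $\Omega:=\{x\mid Tx\ne x\}$. It is therefore locally constant on $\Omega$. If $\Omega$ is empty, $T$ is the identity. Otherwise, pick $x_0\in\Omega$ and put $w:=Tx_0$. The set $\{x\ne w\mid Tx=w\}$ is nonempty and relatively closed in $X\setminus\{w\}$. It is contained in $\Omega$, so it is also open. Since $X\setminus\{w\}$ is connected, $T$ equals $w$ there, and by continuity everywhere.
\end{proof}

In particular, on such a manifold, every nonempty closed convex set $A$ other than a point or the whole space admits a point $b$ for which $(1-\lambda)P_A+\lambda P_{\{b\}}$ is not monotone. Combining the last two theorems, we find that the class of firmly nonexpansive mappings is star-shaped about the identity and about no other mapping.

\begin{corollary}\label{cor-kernel}
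Let $X$ be as in Theorem~\ref{th-neg}, let $\lambda\in(0,1)$ and let $T_1:X\to X$ be firmly nonexpansive. Then $(1-\lambda)T_1+\lambda T_2$ is firmly nonexpansive for every firmly nonexpansive $T_2:X\to X$ if and only if $T_1$ is the identity.
\end{corollary}

\begin{proof}
Suppose that $T_1$ has this property. Taking $T_2$ constant and applying Theorem~\ref{th-neg}, we see that $T_1$ is the identity or a constant $b$. In the second case, Theorem~\ref{th-apex}, applied with weight $1-\lambda$, shows that $b$ is an apex. This is impossible, since $X$ is not Euclidean.

Conversely, let $T_2$ be firmly nonexpansive and $x,y\in X$. The function
$$\phi(t):=d((1-t)x+tT_2x,(1-t)y+tT_2y)$$
is convex on $[0,1]$ and attains its minimum at $1$, so it is nonincreasing. Thus $\phi(\lambda)\le\phi(t\lambda)$ for all $t\in[0,1]$, which says that $(1-\lambda)\mathrm{Id}+\lambda T_2$ is firmly nonexpansive.
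\end{proof}

\end{document}
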